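\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\def\zo{\{0,1\}}

\title{Symmetry of Information: The Optimal Error Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For plain Kolmogorov complexity, the information $I(x:y)$ that $x$ has about $y$ may differ from $I(y:x)$. Zimand, measuring the complexity of each string given its length, proved that $I(y:x)-I(x:y)=O(Z)$. Here $Z$ is the sum of four terms: $\log I(x:y)$, the logarithm of the difference of the lengths, and the complexities of the complexities of $x$ and $y$. We improve the bound to $Z+O(\log Z)$, and show that none of the four coefficients, nor the order of the remainder, can be reduced. This follows from a finer bound, which can be constant when $Z$ is logarithmic in the length. We also determine the worst case up to an additive constant. The largest asymmetry is $2\log n+\log\log n+O(1)$ for two strings of length $n$, and $3\log n+\log\log n+O(1)$ for two strings of length at most $n$. With Kolmogorov's original definition, in which lengths are not given, it is $2\log n+\log\log n+O(1)$ for strings of length at most $n$.
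\end{abstract}

\section{Introduction}

Shannon's mutual information does not depend on the order of its two arguments. Its algorithmic counterpart does. Let $x$ and $y$ be binary strings of lengths $n_x$ and $n_y$, let $C$ denote plain complexity, and put
\[
I(x:y)=C(y\mid n_y)-C(y\mid x,n_y),\qquad \Delta(x,y)=I(y:x)-I(x:y).
\]
The theorem of Kolmogorov and Levin~\cite{ZL70} gives $|\Delta(x,y)|=O(\log n_x+\log n_y)$. Our subject is the true size of $\Delta$.

For many pairs the asymmetry is far below this bound. Let $C^{(2)}(x\mid n_x)$ stand for $C(C(x\mid n_x)\mid n_x)$, and define
\[
Z=\log I(x:y)+\log|n_x-n_y|+C^{(2)}(x\mid n_x)+C^{(2)}(y\mid n_y).
\]
The main theorem of Zimand~\cite{Zim12}, which extends~\cite{Zim11} and is proved by a method suggested by Shen, says that $\Delta(x,y)=O(Z)$. It does not say which of the four terms are needed, or at what price.

We give a bound in terms of three other quantities. With $p=C(y\mid x,n_y)$, let
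\begin{align*}
\alpha&=C\bigl(C(x\mid n_x)\mid x\bigr),\\
\beta&=\bigl|C(x\mid n_x)-C(x\mid n_x,n_y,p)\bigr|,\\
\gamma&=C\bigl(I(x:y)\mid n_y,p\bigr).
\end{align*}
In $\alpha$, the complexity of $x$ is described from all of $x$, and not only from its length. In $\beta$, the numbers $n_y$ and $p$ count only to the extent that they help to describe $x$. Below, $K$ is prefix-free complexity.

\begin{theorem}[Main Theorem]\label{t:main}
For all strings $x$ and $y$, with $E=\alpha+\beta+\gamma$:
\begin{enumerate}
\item[(a)] $I(y:x)\le I(x:y)+E+O(\log E)$.
\item[(b)] $E\le Z+O(\log Z)$, and hence $I(y:x)\le I(x:y)+Z+O(\log Z)$.
\item[(c)] $I(y:x)\le I(x:y)+K(n_y\mid n_x)+\log n_x+\log n_y+\log\log n_x+O(1)$.
\end{enumerate}
\end{theorem}

Part (b) implies Zimand's theorem. Part (a) gains more than a constant factor: Section~\ref{s:main} gives pairs with $E=O(1)$ and $Z=3\log n_x+O(1)$.

Can (b) be improved further? The next theorem shows that all four terms can contribute in full at the same time, in any proportion.

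\begin{theorem}\label{t:terms}
\begin{enumerate}
\item[(a)] For all integers $k_1,k_2,k_3,k_4\ge0$ there are strings $x,y$ with
\begin{align*}
\log I(x:y)&\le k_1+O(1), & \log|n_x-n_y|&\le k_2+O(1),\\
C^{(2)}(x\mid n_x)&\le k_3+O(1), & C^{(2)}(y\mid n_y)&\le k_4+O(1),
\end{align*}
and $\Delta(x,y)\ge k_1+k_2+k_3+k_4-O(1)$.
\item[(b)] There are pairs with arbitrarily large $Z$ and $\Delta(x,y)\ge Z+\log Z-O(1)$.
\end{enumerate}
\end{theorem}

Let one $k_j$ grow while the others are zero. It follows that no term of $Z$ can be given a coefficient below $1$, however large the other three coefficients are.

Part (c) of the Main Theorem leads to the exact worst case. We also treat Kolmogorov's original notion $I_0(x:y)=C(y)-C(y\mid x)$, and write $\Delta_0(x,y)=I_0(y:x)-I_0(x:y)$.

\begin{theorem}\label{t:worst}
For every $n$,
\begin{align}
\max_{n_x=n_y=n}|\Delta(x,y)|&=2\log n+\log\log n+O(1),\label{e:w1}\\
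\max_{n_x,n_y\le n}|\Delta(x,y)|&=3\log n+\log\log n+O(1),\label{e:w2}\\
\max_{n_x,n_y\le n}|\Delta_0(x,y)|&=2\log n+\log\log n+O(1).\label{e:w3}
\end{align}
For the hard direction of the chain rule,
\begin{equation}\label{e:w4}
\max_{n_x=n_y=n}\bigl[C(x\mid n)+C(y\mid x)-C(xy\mid n)\bigr]=\log n+\log\log n+O(1).
\end{equation}
\end{theorem}

\begin{corollary}\label{c:T}
Let $T=C(x,y)$. All pairs satisfy $|\Delta_0(x,y)|\le2\log T+O(\log\log T)$, and infinitely many satisfy $\Delta_0(x,y)\ge2\log T+\log\log T-O(1)$.
\end{corollary}

For comparison, the Kolmogorov--Levin theorem appears in~\cite[Theorem~16]{Lev71} with the bound $12\log T+O(1)$.\footnote{I recall a remark accompanying that theorem, to the effect that $12$ can be lowered to $5+\varepsilon$ and that it is unknown whether $1$ suffices. By Corollary~\ref{c:T}, $2+\varepsilon$ suffices and $2$ does not.} For $n$-bit strings, the upper bound $5\log n$ is stated in~\cite[Theorem~8]{Zim10}, and the lower bound $\log n-O(1)$ in~\cite{Zim11}. Additivity formulas with constant precision are known, due to Levin and G\'acs~\cite{Gac74} and Chaitin~\cite{Cha75} for $K$, and to Bauwens and Shen~\cite{BS13} for $C$. The latter reads
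\[
C(x,y)=K(x\mid T)+C(y\mid x,T)+O(1).
\]
These formulas put a complexity in the condition, and the asymmetry comes from the cost of removing it. The leading terms of our worst-case upper bounds can be derived from the formula for $K$ and Solovay's relation between $C$ and $K$ (see~\cite{Bau16}). The main difficulty is to show that the term $\log\log n$ is really present.

\subsection{Proof techniques}

The upper bounds are short. In place of the table counting used in~\cite{Zim12}, we pass to prefix-free complexity, apply the Levin--G\'acs formula, and return to $C$ by Levin's identity $C(x)=K(x\mid C(x))+O(1)$. This way of computing is taken from Bauwens~\cite{Bau16} and from Bauwens and Shen~\cite{BS14}.

The lower bounds have two ingredients. The first goes back to the original example in~\cite{ZL70}: a number written in $x$ can be read off from a length, which plain complexity gets for free. In our pairs one number is given by the length of the useful part of $y$, and another by the length of a program for $x$ given $y$. If the lengths of $x$ and $y$ may differ, $n_y$ gives a third. Each number contributes $\log n$.

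The second ingredient produces $\log\log n$. We find a string $w$ and a label $u$ such that $w$ does not help to describe $u$, while $u$ saves $\log\log n$ bits in describing $w$. We start from the game used by Kalinina and by Bauwens and Shen~\cite{BS14} to prove G\'acs's theorem on the complexity of complexity. In that game a string is moved down through a list of complexity levels until it receives a short program. We arrange $\Theta(\log n)$ such games in an adaptive search over the levels. Each game uses up a share of order $1/\log n$ of one of two resources: the short plain programs, or the Kraft sum conditional on the strings still in play. One of the resources must run out.

\section{Preliminaries}

\subsection{Notation and background on Kolmogorov complexity}

We fix optimal machines for $C$ and $K$; see~\cite{SUV17} for the definitions. All constants in $O(\cdot)$ depend only on these machines. Integers and tuples are encoded as strings, and $|u|$ is the length of the string $u$. We write $\log t$ for $\log_2\max(t,2)$, so that $O(\log t)$ absorbs constants. ``Computable from'' always refers to one fixed algorithm.

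We use the following standard facts, with any additional condition and up to $O(1)$:
\begin{gather*}
C(v)\le K(v)\le C(v)+O(\log C(v)),\qquad K(v,K(v))=K(v),\\
K(u,v)\le K(u)+K(v\mid u),\qquad C(v)\le K(u)+C(v\mid u).
\end{gather*}
An integer $t$ has a self-delimiting code of length $\log|t|+O(\log\log|t|)$. If $0\le t\le N$ and $N$ is computable from $z$, then $K(t\mid z)\le\log N+O(1)$.

The next lemma is a well-known form of Levin's identity (compare~\cite[Lemma~1]{Bau16}).

\begin{lemma}\label{l:levin}
Let $v,z$ be strings, let $t$ be an integer, and put $e=t-C(v\mid z)$ and $e'=t-K(v\mid z,t)$. Then $|e-e'|=O(\log\min(|e|,|e'|))$.
\end{lemma}

\begin{proof}
A code for $e$, followed by a shortest plain program for $v$ given $z$, is self-delimiting when $t$ is known. Hence $e-e'\le O(\log|e|)$. A code for $e'$, followed by a shortest prefix-free program for $v$ given $(z,t)$, is a plain program for $v$ given $z$, because $t$ is $e'$ plus the length of the second part. Hence $e'-e\le O(\log|e'|)$. So $|e-e'|=O(\log(\min(|e|,|e'|)+|e-e'|))$, which implies the claim. \qed
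\end{proof}

In particular, $C(v\mid z)\ge t-O(1)$ holds if and only if $K(v\mid z,t)\ge t-O(1)$. The same is true with $=t+O(1)$ in place of $\ge t-O(1)$.

\subsection{Symmetry of information and the chain rule}

The Levin--G\'acs formula~\cite{Gac74,Cha75} states that, for all $x,y,z$,
\begin{equation}\label{e:LG}
K(x,y\mid z)=K(x\mid z)+K(y\mid x,K(x\mid z),z)+O(1).
\end{equation}
For a pair $x,y$ we write $n=n_x$ and $m=n_y$, unless $n$ denotes a bound on both lengths, and
\[
a=C(x\mid n),\quad b=C(y\mid m),\quad p=C(y\mid x,m),\quad q=C(x\mid y,n).
\]
Then $I(x:y)=b-p$, $I(y:x)=a-q$, and $\Delta=(a+p)-(b+q)$. Both informations are at least $-O(1)$.

To bound $\Delta$ we compare $a+p$ and $b+q$ with the complexity of the pair. For the worst case we use the following chain rule. The first half of its proof is the computation by which Bauwens~\cite[Theorem~2]{Bau16} derives Solovay's relation.

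\begin{lemma}\label{l:chain}
Let $k=K(x\mid z)$ and $h=K(k\mid z)$. Then
\[
C(x\mid z)+K(y\mid x,z)\le K(x,y\mid z)+K(h\mid z)+O(1).
\]
If $k\le N$ and $N$ is computable from $z$, then $K(h\mid z)\le\log\log N+O(1)$.
\end{lemma}

\begin{proof}
Since $K(k,x\mid z)=k+O(1)$, formula~(\ref{e:LG}) gives $K(x\mid k,h,z)=k-h+O(1)$. Apply Lemma~\ref{l:levin} with condition $(z,h)$ and $t=k-h$. We get $C(x\mid z,h)=k-h+O(1)$, and so
\[
C(x\mid z)\le k-h+K(h\mid z)+O(1).
\]
By~(\ref{e:LG}) again,
\[
K(y\mid x,z)\le h+K(y\mid x,k,z)+O(1)=h+K(x,y\mid z)-k+O(1).
\]
Add the two inequalities. For the last claim, note that $h\le\log N+O(1)$. \qed
\end{proof}

\section{Proof of the Main Theorem}\label{s:main}

Write $i=I(x:y)$.

\paragraph{Part (a).}
We may assume $\Delta>0$. Let $z=(n,m,p,a)$, $k=K(x\mid z)$ and $J=a-k$. Lemma~\ref{l:levin}, with condition $(n,m,p)$ and $t=a$, gives
\begin{equation}\label{e:J}
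|J|\le\beta+O(\log\beta).
\end{equation}
From $z$, $i$ and $\Delta$ we can compute $b=p+i$ and $q=a+p-b-\Delta$. We can then read a $b$-bit program for $y$ given $m$, followed by a $q$-bit program for $x$ given $(y,n)$. Therefore
\[
K(x,y\mid z)\le b+q+\gamma+O(\log\gamma+\log\Delta).
\]
Subtract $k=a-J$ and use~(\ref{e:LG}). Since $b+q-a=p-\Delta$, we obtain
\begin{equation}\label{e:cond}
K(y\mid x,k,z)\le p-\Delta+J+\gamma+O(\log\gamma+\log\Delta).
\end{equation}
On the other hand, $(k,z)$ is computable from $x,m,p,a,J$. By Lemma~\ref{l:levin},
\[
p\le K(y\mid x,m,p)+O(1)\le K(a\mid x)+K(J)+K(y\mid x,k,z)+O(1).
\]
Here $K(a\mid x)\le\alpha+O(\log\alpha)$. Substituting~(\ref{e:J}) and~(\ref{e:cond}) gives $\Delta\le E+O(\log E+\log\Delta)$. This forces $\Delta=O(E+1)$, and (a) follows.

\paragraph{Part (b).}
Let $h=K(p\mid m)$. Up to $O(1)$, we have
\begin{align*}
\alpha&\le C^{(2)}(x\mid n),\\
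\beta&\le K(m\mid n)+h,\\
\gamma&\le K(h)+K(i\mid p,h,m)=K(h)+K(p,i\mid m)-h,
\end{align*}
where the last equality is~(\ref{e:LG}). Since $p=b-i$,
\[
K(p,i\mid m)\le K(b\mid m)+K(i)+O(1)\le C^{(2)}(y\mid m)+\log i+O(\log Z).
\]
In particular $h=O(Z)$, so $K(h)=O(\log Z)$. Also $K(m\mid n)\le\log|n-m|+O(\log Z)$. When we add the three estimates, $h$ cancels, and we get $E\le Z+O(\log Z)$.

\paragraph{Part (c).}
We have $K(x\mid n)\le n+O(1)$ and $p\le K(y\mid x,n)+O(1)$. So Lemma~\ref{l:chain} gives
\begin{equation}\label{e:ap}
a+p\le K(x,y\mid n)+\log\log n+O(1).
\end{equation}
To describe $(x,y)$ given $n$, first give $m$. Then give $b\le m+O(1)$ and $q\le n+O(1)$ in fields of fixed width, and then the two programs. Thus
\[
K(x,y\mid n)\le K(m\mid n)+\log m+\log n+b+q+O(1),
\]
and (c) follows. \qed

\begin{example}
Let $n=2^{L+1}$. Take a string of length $3L+n$ whose prefix-free complexity given $n$ is at least its length. Cut it into three $L$-bit numbers $s,t,d$ and two strings $X,Y$ of length $2^L$. Let $x$ be the first $s$ bits of $X$, padded with $10\ldots0$ to length $n$. Let $y$ be the first $t$ bits of $Y$, padded in the same way to length $m=n+d$.

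By incompressibility, $K(x\mid n,s,t,d)\ge s-O(1)$ and $K(y\mid x,t,d)\ge t-O(1)$. By Lemma~\ref{l:levin}, $b$ and $p$ equal $t+O(1)$, while $a$ and $C(x\mid n,m,p)$ equal $s+O(1)$. Since $s$ is computable from $x$, we have $E=O(1)$. Incompressibility also shows that $\log d$, $C(s\mid n)$ and $C(t\mid m)$ all equal $L+O(1)$. So $Z=3\log n+O(1)$.
\end{example}

\section{A construction in phases}

Both Theorem~\ref{t:terms}(a) and Theorem~\ref{t:worst} rest on the following lemma.

\begin{lemma}\label{l:game}
Suppose that the integers $g\ge0$, $k\ge0$ and $G\ge g+3$ are computable from $n$. Put
\[
P=2^g,\qquad A_0=\{G,2G,\ldots,2^{k+4P}G\},\qquad M=(2^{k+4P}+1)G.
\]
There are a string $w\in\zo^M$, a \emph{level} $\ell\in A_0$, and a \emph{label} $u$ with $k\le|u|\le g+k+4P$, such that:
\begin{enumerate}
\item[(1)] $C(w\mid n)\ge\ell+g$ and $K(u\mid w,n)\ge|u|-1$.
\item[(2)] Given $n$, the first $g+1$ bits of $u$ determine $|u|$. Given $n$ and these bits, $u$ and $\ell$ are computable from each other.
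\item[(3)] $w$ is computable from $n$, $u$ and a string of exactly $\ell+2$ bits, which we call the \emph{index} of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe a procedure with input $n$ and phases $s=0,\ldots,2P-1$. Phase $s$ starts with a set of levels $A_s\subseteq A_0$ and a pool $W_s\subseteq\zo^M$ such that
\begin{equation}\label{e:inv}
|A_s|=2^{k+4P-2s},\qquad |W_s|\ge(2P-s)\,2^{\max A_s+2}.
\end{equation}
We take $W_0=\zo^M$, which is large enough because $G\ge g+3$.

Let $H_s$ be the upper half of $A_s$. For $\ell\in H_s$, the label $u(s,\ell)$ consists of $s$ written in $g+1$ bits, followed by the rank of $\ell$ in $H_s$ written in $\log_2|H_s|$ bits. These labels are all distinct, and
\begin{equation}\label{e:label}
|u(s,\ell)|=g+k+4P-2s,\qquad 2^{-|u(s,\ell)|}=\frac1{2P|H_s|}.
\end{equation}
Each label has a list $S(s,\ell)$, which is initially empty. During the phase, strings will be \emph{charged} to levels. A level $\ell\in H_s$ is \emph{full} once $2^\ell$ strings have been charged to it in this phase.

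\smallskip\noindent\emph{A round.}
Take the next string $w$ from the pool. Visit the levels of $H_s$ that are not full, in decreasing order. At level $\ell$, append $w$ to $S(s,\ell)$. Then approximate $C$ and $K$ from above until one of the following is discovered:
\begin{enumerate}
\item[(i)] $C(w\mid n)<\ell+g$;
\item[(ii)] $K(u(s,\ell)\mid w,n)\le|u(s,\ell)|-2$.
\end{enumerate}
If (i) is discovered first, charge $w$ to $\ell$ and end the round. If (ii) is discovered first, go on to the next level. If no level is left, call $w$ a \emph{survivor} of the phase and end the round.

\smallskip\noindent\emph{The end of a phase.}
Rounds are repeated until one of two things happens.
\begin{enumerate}
\item[I.] Half of the levels in $H_s$ are full. Then $A_{s+1}$ is the set of these levels, and $W_{s+1}$ consists of the strings of $W_s$ that have not been taken.
\item[II.] There are $2^{\min H_s}$ survivors. Then $A_{s+1}$ is the lowest quarter of $A_s$, and $W_{s+1}$ is the set of survivors.
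\end{enumerate}
In both cases $A_{s+1}\subseteq A_s$ and $W_{s+1}\subseteq W_s$, and no charged string is in $W_{s+1}$.

\smallskip\noindent\emph{The procedure is well defined.}
A member of $S(s,\ell)$ has been charged to a level at most $\ell$, or is a survivor, or is the string of the current round. Hence
\begin{equation}\label{e:list}
|S(s,\ell)|\le(2^{\ell+1}-1)+2^{\min H_s}+1\le2^{\ell+2}.
\end{equation}
By the same count, the phase takes at most $2^{\max A_s+2}$ strings. So the pool is not exhausted, and~(\ref{e:inv}) is preserved by a phase of type~I. After a phase of type~II we have $\min H_s\ge\max A_{s+1}+G$. Thus $|W_{s+1}|\ge2P\cdot2^{\max A_{s+1}+2}$, and~(\ref{e:inv}) is preserved again.

\smallskip\noindent\emph{Some wait lasts forever.}
Otherwise all $2P$ phases end, and at least $P$ of them have the same type.

Suppose that at least $P$ phases have type~I. Pick $\ell\in A_{2P}$. The sets $A_s$ are nested, so $\ell$ became full in each of these phases. Charged strings are never used again. Hence at least $P2^\ell=2^{\ell+g}$ distinct strings satisfy $C(w\mid n)<\ell+g$. There are too few programs for this.

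Suppose that at least $P$ phases have type~II. Let $w$ be a survivor of the last of them. The pools are nested, so $w$ is a survivor of each of them. While phase $s$ is running, more than $|H_s|/2$ levels are not full. So in each of these phases, (ii) holds for $w$ and more than $|H_s|/2$ labels. By~(\ref{e:label}), these labels contribute more than
\[
\frac{|H_s|}{2}\cdot\frac{4}{2P|H_s|}=\frac1P
\]
to the sum $\sum_v2^{-K(v\mid w,n)}$. The sum therefore exceeds $1$, contrary to Kraft's inequality.

\smallskip
So the procedure waits forever with some string $w$, at some level $\ell$, in some phase $s$. Let $u=u(s,\ell)$. Both (i) and (ii) are false, which gives~(1). The first $g+1$ bits of $u$ give $s$, and we find $H_s$ by running the procedure until phase $s$ starts. This gives~(2). For~(3), use the position of $w$ in $S(s,\ell)$, which fits in $\ell+2$ bits by~(\ref{e:list}). \qed
\end{proof}

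Random bits can be added to $w$ and $u$ with only a constant loss.

\begin{lemma}\label{l:pad}
Let $w,\ell,u$ be as in Lemma~\ref{l:game}, and let $\lambda\ge0$ be computable from $n$. There are $Q\in\zo^\lambda$ and $V\in\zo^n$ such that:
\begin{enumerate}
\item[(1)] $K(QV\mid n,w,u)\ge\lambda+n-O(1)$.
\item[(2)] $C(w,Q\mid n)\ge\ell+g+\lambda-O(1)$.
\item[(3)] $K(u,r\mid n,w,Q)\ge|u|+|r|-O(1)$ for every prefix $r$ of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k'=K(w\mid n,\ell)$, $k''=K(u\mid n,w)$ and $\Gamma=(n,w,u,k',k'')$. Choose $Q$ and $V$ with $K(QV\mid\Gamma)\ge\lambda+n$. This gives~(1). A program for $(Q,r)$ followed by the rest of $V$ describes $QV$, so every prefix $r$ of $V$ satisfies
\begin{equation}\label{e:Qr}
K(Q,r\mid\Gamma)\ge\lambda+|r|-O(1).
\end{equation}

Lemma~\ref{l:levin} with $t=\ell+g$ gives $k'\ge\ell+g-O(1)$. Since $\ell$ is computable from $\Gamma$, formulas~(\ref{e:LG}) and~(\ref{e:Qr}) yield
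\[
K(w,Q\mid n,\ell)=k'+K(Q\mid w,k',n,\ell)+O(1)\ge\ell+g+\lambda-O(1).
\]
Now (2) follows from Lemma~\ref{l:levin} with $t=\ell+g+\lambda$.

Similarly,
\[
K(u,Q,r\mid n,w)=k''+K(Q,r\mid u,k'',n,w)+O(1)\ge|u|+\lambda+|r|-O(1).
\]
The left side is at most $\lambda+K(u,r\mid n,w,Q)+O(1)$. This proves~(3). \qed
\end{proof}

\section{The worst case}

Here we prove Theorem~\ref{t:worst} and Corollary~\ref{c:T}. We may assume that $n$ is large. Exchanging $x$ and $y$ changes the signs of $\Delta$ and $\Delta_0$, so the absolute values can be dropped.

\subsection{Lower bounds}

Let $L=\lfloor\log n\rfloor-3$ and $B=2^L$, so that $n/16<B\le n/8$. Apply Lemma~\ref{l:game} with
\[
g=\lfloor\log\log n\rfloor-4,\qquad k=0,\qquad G=g+3.
\]
Then $2^{4P}\le n^{1/4}$, so $M\le B$ and $|u|\le B$.

Fix $c\in\{2,3\}$ and apply Lemma~\ref{l:pad} with $\lambda=cL+B$. Cut $Q$ into $c$ numbers of $L$ bits each and a string $R$ of $B$ bits. Call the first two numbers $\sigma$ and $\tau$. Let $d$ be the third number if $c=3$, and let $d=0$ if $c=2$. Let $R'$ be the first $\sigma$ bits of $R$, and let $r$ be the prefix of $V$ with $|u|+|r|=B+\tau$. Define
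\[
x=w\,Q\,0\ldots0\ \in\zo^n,\qquad y=u\,r\,R'\,1\,0\ldots0\ \in\zo^m,\quad m=n-d.
\]
Both strings fit in the stated lengths. We estimate the four complexities.

\begin{itemize}
\item $a\ge\ell+g+cL+B-O(1)$, by Lemma~\ref{l:pad}(2).

\item $p\ge B+\tau-O(1)$. Indeed, $x$, $m$ and $t=B+\tau$ are computable from $(n,w,Q)$, and $u,r$ can then be read from $y$. So Lemma~\ref{l:pad}(3) gives $K(y\mid x,m,t)\ge t-O(1)$, and Lemma~\ref{l:levin} applies.

\item $b\le B+\tau+\sigma+O(1)$, because $urR'$ determines $y$ when $m$ is given.

\item $q\le\ell+B-\sigma+O(1)$. The program is the index of $w$ followed by the last $B-\sigma$ bits of $R$. From $y$ and $n$ we find $u$, and hence $\ell$. We can now split the program and recover $w$. The length of its second part gives $\sigma$. The position of the last $1$ in $y$ then gives $\tau$ and $R'$, and the length of $y$ gives $d$. This determines $Q$, and so $x$.
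\end{itemize}

In $a+p-b-q$ the numbers $\ell$, $B$, $\sigma$ and $\tau$ cancel. We are left with
\[
\Delta(x,y)\ge cL+g-O(1)=c\log n+\log\log n-O(1).
\]
The choice $c=2$ gives the lower bound in~(\ref{e:w1}), and $c=3$ gives the one in~(\ref{e:w2}).

For~(\ref{e:w4}), take $c=2$. Writing $b$ in a field of fixed width before the two programs shows that $C(xy\mid n)\le b+q+\log n+O(1)$. Hence $a+p-C(xy\mid n)\ge\Delta-\log n-O(1)$, as required.

For~(\ref{e:w3}), we may round $n$ down to a power of $2$. Take $c=2$ again. The length of $urR'$ lies in $[B,3B)$, so together with one more bit it determines $n=8B$. Thus $C(y)\le B+\tau+\sigma+O(1)$. Since $|y|=n$, we have $C(x\mid y)\le q+O(1)$. Finally, $C(x)\ge a-O(1)$ and $C(y\mid x)\ge p-O(1)$. So the same lower bound holds for $\Delta_0$. These pairs have $T\le2n+O(1)$, which also proves the second half of Corollary~\ref{c:T}.

\subsection{Upper bounds}

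The bound in~(\ref{e:w1}) is Theorem~\ref{t:main}(c) with $n_x=n_y$. The bound in~(\ref{e:w4}) follows from~(\ref{e:ap}) and $K(x,y\mid n)\le C(xy\mid n)+\log n+O(1)$.

For the other two, let $n_x,n_y\le n$ and put $L=\lceil\log n\rceil$. Given $n_x$, we can describe $n_y$ by writing $L-\lceil\log n_x\rceil$ in unary and then $n_y$ in $L+1$ bits. Hence $K(n_y\mid n_x)+\log n_x\le2L+O(1)$, and Theorem~\ref{t:main}(c) gives the bound in~(\ref{e:w2}).

For~(\ref{e:w3}), put $\mu=\lceil\log C(x)\rceil$ and $d=|L-\mu|$. Since $\mu\le L+O(1)$, we have $\mu\le L-d+O(1)$. We make three observations.

First, $\mu$ is computable from $C(x)$. So $K(x\mid\mu,C(x))=C(x)+O(1)$, and Lemma~\ref{l:levin} gives $C(x\mid\mu)=C(x)+O(1)$.

Second, $\lceil\log n_x\rceil$ lies between $\mu-O(1)$ and $L$. So $K(\mu\mid x)=O(\log d)$, and $C(y\mid x)\le K(y\mid x,\mu)+O(\log d)$.

Third, given $\mu$, we can specify $L$ in $O(\log d)$ bits. We can then write $C(y)$ in $L+O(1)$ bits and $C(x\mid y)$ in $\mu+O(1)$ bits. Therefore
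\[
K(x,y\mid\mu)\le C(y)+C(x\mid y)+L+\mu+O(\log d).
\]

Now apply Lemma~\ref{l:chain} with $z=\mu$ and $N=O(2^\mu)$. It gives
\[
\Delta_0\le L+\mu+\log\mu+O(\log d)\le2L+\log L-d+O(\log d).
\]
The right side is at most $2L+\log L+O(1)$. This completes the proof of Theorem~\ref{t:worst}.

For the first half of Corollary~\ref{c:T}, apply Lemma~\ref{l:chain} with empty $z$. Here $k=O(T+1)$, so $K(h)=O(\log\log T)$. Both $C(y)$ and $C(x\mid y)$ are at most $T+O(1)$, so
\[
K(x,y)\le C(y)+C(x\mid y)+2\log T+O(\log\log T).
\]
The claim follows. \qed

\section{All four terms are necessary}

We now prove Theorem~\ref{t:terms}.

\paragraph{Part (a).}
Let $\kappa=k_1+k_2+k_3+k_4$ and $B=2^{k_1}$. Take
\[
n=2^\nu,\qquad\text{where }\nu=2^{k_1}3^{k_2}5^{k_3}7^{k_4}\cdot11.
\]
Then the $k_j$ are computable from any number in $[n,2n)$. Also $n\ge2^{11(\kappa+1)}$, which leaves room for all the strings below.

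Apply Lemma~\ref{l:game} with $g=0$, $k=k_3$ and $G=4B$. Let $v$ be the number $\ell/G-1$ written in $k_3+4$ bits. Apply Lemma~\ref{l:pad} with $\lambda=\kappa+4+B$, and cut $Q$ as
\[
Q=\sigma\,d\,\rho\,\tau\,R,
\]
where the blocks have lengths $k_1$, $k_2$, $k_3+4$, $k_4$ and $B$. We read $\sigma$, $d$ and $\tau$ as numbers. Let $R'$ be the first $\sigma$ bits of $R$, and let $r$ be the first $B+\tau-\sigma$ bits of $V$. Define
\[
x=w\,Q\,0\ldots0\ \in\zo^n,\qquad y=(v\oplus\rho)\,r\,R'\,1\,0\ldots0\ \in\zo^m,\quad m=n+d,
\]
where $\oplus$ is bitwise exclusive or. (A similar masking of a complexity value is used in~\cite[Section~6]{Bau16}.) The part of $y$ before the last $1$ has length $t=k_3+4+B+\tau$.

\begin{itemize}
\item $a=\ell+\lambda+O(1)$. The lower bound is Lemma~\ref{l:pad}(2). For the upper bound, write the first bit of $u$, then $Q$, then the index of $w$. The length of this program reveals $\ell$, and hence $u$.

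\item $b=t+O(1)$. The upper bound is clear. For the lower bound, describe $QV$ given $(n,w,u)$ as follows. Write $\sigma,d,\tau$, and then a shortest prefix-free program for $y$ given $(m,t)$. Since $v$ is known, this yields $\rho$, $r$ and $R'$. Then write the remaining bits of $R$ and $V$. The description is self-delimiting and has length $\lambda+n-t+K(y\mid m,t)$. By Lemma~\ref{l:pad}(1), $K(y\mid m,t)\ge t-O(1)$, and Lemma~\ref{l:levin} applies.

\item $p\ge t-\sigma-O(1)$. From $(n,w,Q)$ we compute $x$, $m$ and $t-\sigma$. From $y$ we then obtain $v$ and $r$, and one more bit gives $u$. So Lemma~\ref{l:pad}(3) yields
\[
K(y\mid x,m,t-\sigma)\ge|u|+|r|-O(1)\ge t-\sigma-O(1),
\]
and Lemma~\ref{l:levin} applies.

\item $q\le\ell+B-\sigma+O(1)$. The program consists of the first bit of $u$, the index of $w$, and the last $B-\sigma$ bits of $R$. Its length determines both $\ell$ and $\sigma$, because $\ell$ is a multiple of $4B$ and $1\le B-\sigma\le B$. So we recover $u$, $v$ and $w$. The string $y$ then supplies $\rho$, $R'$, $\tau$ and $d$.
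\end{itemize}

The level $\ell$ is specified by the $k_3+4$ bits of $v$, so $C^{(2)}(x\mid n)\le k_3+O(1)$. The number $t$ is specified by the $k_4$ bits of $\tau$, so $C^{(2)}(y\mid m)\le k_4+O(1)$. Also $|n-m|<2^{k_2}$. Finally,
\[
I(x:y)\le\sigma+O(1)\le2^{k_1}+O(1),\qquad I(y:x)\ge\sigma+\kappa-O(1).
\]
Hence $\Delta\ge\kappa-O(1)$.

\paragraph{Part (b).}
Let $n=2^{g+1}$ and take $x\in\zo^n$ with $C(x\mid n)\ge n$. Let $k$ be the number written in the first $g$ bits of $x$, and let $d$ be the number written in the next $k$ bits. Put $m=n+2^k+d$ and $y=0^m$.

Then $I(x:y)$, $C^{(2)}(x\mid n)$ and $C^{(2)}(y\mid m)$ are $O(1)$. So $Z\le k+O(1)$ and $\log Z\le g+O(1)$. The number $m-n$ determines $k$ and $d$, so $q\le n-g-k+O(1)$. Hence
\[
\Delta\ge k+g-O(1)\ge Z+\log Z-O(1).
\]
As $g$ grows, $\Delta$ tends to infinity. By Theorem~\ref{t:main}(b), so does $Z$. \qed

\section{Final remarks}

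In terms of a common bound on the lengths, Theorem~\ref{t:worst} determines the largest asymmetry up to an additive constant. For the other parameters we have found the leading coefficients, but only the order of the second term. The best coefficient of $\log Z$ in Theorem~\ref{t:main}(b) and that of $\log\log T$ in Corollary~\ref{c:T} are both at least $1$, and we have not determined them. It would also be interesting to know the maximum of $\Delta$ for each prescribed pair of lengths.

\end{document}
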